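# A Midpoint Proof of the Leave-One-Out Bound for Output Codes of Kernel Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Passerini, Pontil and Frasconi bounded the leave-one-out error of an error correcting output code (ECOC) of kernel machines, under linear decoding, in terms of the machines trained on the full sample. We give a short, self-contained proof of their bound in its original setting: the dual problems are concave, any bias term is part of the kernel, and the regularization constant $C$ stays fixed when an example is removed. The proof averages two dual solutions in all coordinates but one and applies the parallelogram law. It uses no derivatives, no primal problem, and no case distinction between support vectors and other points.

**Keywords:** Output Codes, Kernel Machines, Leave-One-Out Error, Stability.

## 1 Introduction and Notation

An output code reduces a problem with $Q\ge 2$ classes to $S$ binary problems [1, 3]. It is specified by a matrix $M=(m_{qs})\in\{-1,0,1\}^{Q\times S}$ with rows $M_q$. Given examples $(x_1,y_1),\dots,(x_\ell,y_\ell)$, the classifier $f_s$ is trained with the labels $m_{y_js}$, and it ignores the examples labelled $0$. Write $\mathbf f=(f_1,\dots,f_S)$. Decoding with the linear loss assigns $x$ to a class $q$ that minimizes

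$$d(M_q,\mathbf f(x))=-M_q\cdot\mathbf f(x).$$

When the $f_s$ are kernel machines, Passerini, Pontil and Frasconi [5, Theorem 1] (see also [6]) bounded the leave-one-out (LOO) error of this rule by a quantity that needs no retraining. Their proof rests on a two-sided estimate for a binary machine. One side is quoted from Jaakkola and Haussler [4], and the other is argued from the primal problem. Zhang [8] studied the effect of a deletion on the whole function, measured in the kernel norm. Recently, Raginsky and Recht [7] derived a related estimate for hard-margin machines from strong duality.

In this note we observe that the classical midpoint proof of uniqueness, familiar from the nearest-point theorem in Hilbert space, gives the entire estimate once a single coordinate is exempted from the averaging. The contribution is the proof only. The theorem is that of [5], and our lemma is a form of Zhang's stability bound [8]. Holding the coefficient of the deleted example fixed is an idea of [4]. Moving two solutions towards each other and adding their optimality inequalities was used, on the primal side, by Bousquet and Elisseeff [2].

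Section 2.1 defines the machines, Section 2.2 contains the theorem and its complete proof, and Section 2.3 compares that proof with earlier ones.

## 2 Leaving Out One Example

### 2.1 Background on Kernel Machines

Let $K$ be a symmetric positive semidefinite kernel. In its reproducing kernel Hilbert space, the functions $K_x=K(x,\cdot)$ satisfy $h(x)=\langle h,K_x\rangle$ for every $h$. Put $G_{ij}=K(x_i,x_j)$, so that $\|K_{x_i}\|^2=G_{ii}$.

Fix labels $c_j\in\{-1,0,1\}$, a constant $C>0$ and a concave function $\varphi:[0,C]\to\mathbb R$. Define

$$F(a)=\sum_{j=1}^{\ell}a_jc_jK_{x_j},\qquad H(a)=\sum_{j=1}^{\ell}\varphi(a_j)-\tfrac12\|F(a)\|^2 .$$

The *kernel machine* is $f=F(\alpha)$, where $\alpha$ solves

$$\max H(a)\quad\text{subject to}\quad a\in[0,C]^\ell,\quad a_j=0\ \text{ whenever } c_j=0. \tag{1}$$

This is the definition in Equations (5) and (6) of [5], with a zero coefficient inserted for each ignored example. Such an example only adds the constant $\varphi(0)$ to $H$. The support vector machine (SVM) has $\varphi(a)=a$.

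Deleting example $i$ likewise amounts to adding the constraint $a_i=0$ to (1). We call the result the *reduced problem* and write $f^i=F(\beta)$, where $\beta$ solves it. As in [5], the solutions are assumed to exist, which is automatic for continuous $\varphi$. They need not be unique, and any may be chosen.

### 2.2 The Bound on the Leave-One-Out Error

Let $f_s$ be the machine with labels $c_j=m_{y_js}$, and denote its coefficients by $\alpha^s$ and its kernel matrix by $G^s$. The kernel, $\varphi$ and $C$ may depend on $s$. The multiclass margin is

$$g(x,y)=\min_{t\ne y}\,(M_y-M_t)\cdot\mathbf f(x),$$

and $r(x,y)$ denotes a class attaining the minimum. Define $g^i$ in the same way from $\mathbf f^i=(f_1^i,\dots,f_S^i)$. Let $\theta$ be the unit step function, with either convention at $0$. The LOO error is

$$\frac1\ell\sum_{i=1}^{\ell}\theta\big(-g^i(x_i,y_i)\big).$$

**Theorem 1** (Passerini, Pontil and Frasconi [5]). *For an ECOC of the kernel machines of Section 2.1 with linear decoding, the LOO error is at most*

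$$\frac1\ell\sum_{i=1}^{\ell}\theta\Big(-g(x_i,y_i)+\max_{t\ne y_i}U_t(x_i)\Big), \tag{2}$$

*where, with $r=r(x_i,y_i)$,*

$$U_t(x_i)=(M_t-M_r)\cdot\mathbf f(x_i)+\sum_{s=1}^{S}m_{y_is}(m_{y_is}-m_{ts})\,\alpha_i^sG_{ii}^s .$$

We begin with a single binary machine.

**Lemma 2.1.** *In the notation of Section 2.1,* $\ \|f-f^i\|\le |c_i|\,\alpha_i\sqrt{G_{ii}}$.

*Proof.* Average $\alpha$ and $\beta$ in every coordinate except the $i$-th:

$$a_j=b_j=\frac{\alpha_j+\beta_j}{2}\quad(j\ne i),\qquad a_i=\alpha_i,\qquad b_i=\beta_i=0 .$$

Then $a$ is feasible for (1) and $b$ is feasible for the reduced problem, so $H(a)+H(b)\le H(\alpha)+H(\beta)$. By concavity, $\varphi(a_j)+\varphi(b_j)\ge\varphi(\alpha_j)+\varphi(\beta_j)$ for every $j$. Hence

$$\|f\|^2+\|f^i\|^2\le\|F(a)\|^2+\|F(b)\|^2 .$$

By construction, $F(a)+F(b)=f+f^i$ and $F(a)-F(b)=\alpha_ic_iK_{x_i}$. Doubling both sides and applying the parallelogram law therefore gives

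$$\|f+f^i\|^2+\|f-f^i\|^2\le\|f+f^i\|^2+c_i^2\alpha_i^2G_{ii}. \qquad\square$$

*Proof of Theorem 1.* Fix $i$ and write $y=y_i$. The lemma and the Cauchy–Schwarz inequality give

$$|f_s(x_i)-f_s^i(x_i)|\le|m_{ys}|\,\alpha_i^sG_{ii}^s .$$

The entries of $M$ lie in $\{-1,0,1\}$, so $m_{ys}(m_{ys}-m_{ts})$ is nonnegative and equals $|m_{ys}|\,|m_{ys}-m_{ts}|$. Also $-g(x_i,y)=(M_r-M_y)\cdot\mathbf f(x_i)$. Thus, for every $t\neq y$,

$$
\begin{aligned}
(M_t-M_y)\cdot\mathbf f^i(x_i)&\le(M_t-M_y)\cdot\mathbf f(x_i)+\sum_{s=1}^S m_{ys}(m_{ys}-m_{ts})\,\alpha_i^sG_{ii}^s\\
&=-g(x_i,y)+U_t(x_i).
\end{aligned}
$$

Take the maximum over $t\ne y$. The left side becomes $-g^i(x_i,y)$. Applying the nondecreasing function $\theta$ and averaging over $i$ gives (2). $\square$

One convention deserves a comment. In [5], the constant $C$ comes from a regularized empirical average and is inversely proportional to $\ell$. The proof there keeps $C$ fixed after a deletion, since it uses $f^i=f$ when $\alpha_i=0$. We have done the same, and the theorem would be false otherwise.

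To see this, take two classes with codewords $1$ and $-1$, and a linear SVM with $C=1$ on five examples whose vectors $c_jx_j$ are

$$(1,0),\quad(1,0),\quad(0,\tfrac12),\quad(0,\tfrac12),\quad(11,-9).$$

A solution is $\alpha=(\frac12,\frac12,1,1,0)$, with weight vector $(1,1)$. The arguments of $\theta$ in (2) are $-1,-1,-\frac12,-\frac12,-4$, so the bound is $0$. If the fifth example is deleted and $C$ is rescaled to $\frac54$, the weight vector becomes $(1,\frac54)$, which misclassifies that example.

### 2.3 Comparison Between Different Proofs

Nothing in this subsection is used above. The accounts of the methods of [2, 4, 8] in this note are from memory.

The proof in [5] imports the inequality $c_if^i(x_i)\ge c_if(x_i)-\alpha_iG_{ii}$ from [4]. It then argues that $c_if^i(x_i)\le c_if(x_i)$ by comparing primal objectives and using monotonicity of the loss. Finally, it introduces an auxiliary parameter for each column and follows the best competing class before and after the deletion. In Section 2.2 the imported inequality is proved, and the other two steps disappear.

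The shortest earlier route we know to the imported inequality is the dual comparison of [4]. In our notation, it exchanges the $i$-th coordinates of $\alpha$ and $\beta$, which gives

$$\alpha_i\,c_i\big(f(x_i)-f^i(x_i)\big)\le\alpha_i^2G_{ii}.$$

This settles the case $\alpha_i>0$ but says nothing when $\alpha_i=0$. That case needs a second fact, namely that two solutions of the reduced problem define the same function. For problem (1), this is shown by taking their midpoint. The proof of Lemma 2.1 is that second argument alone, with one coordinate left untouched. It covers both cases, so the exchange, the division by $\alpha_i$ and the case distinction are all removed.

The norm estimate can also be obtained from first-order optimality conditions, as in [8]. For a general concave $\varphi$ on a box, that route needs subgradients or a limiting argument. Here a single midpoint already gives the best constant. Indeed, if $G_{ij}=0$ for all $j\neq i$, then problem (1) separates, $f-f^i=\alpha_ic_iK_{x_i}$, and Lemma 2.1 holds with equality.

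## 3 Conclusions

The LOO bound of [5] for linearly decoded output codes follows from one averaging step. Averaging the full and reduced dual solutions away from the deleted coordinate preserves the sum of the two machines and shrinks their difference to a single kernel term. By optimality and concavity, the original difference cannot have been longer than that term. The Cauchy–Schwarz and triangle inequalities then give the multiclass bound, for every ternary coding matrix and every concave dual problem of the form (1).
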